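\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ybar}{\bar{\mathcal{Y}}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\emax}{\epsilon_{N,\max}}
\newcommand{\einf}{\epsilon_{N,\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\allowdisplaybreaks
\title{Elementary Proofs of Error Bounds for\\ Online Critics in Native Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the error bounds of Niu et al.\ for an online critic. The value function lies in the native space of a $C^2$ kernel, and the state remains in a compact set. Their main bound, which assumes persistent excitation, follows in a sharper form by testing the excitation inequality on the current error, with no observability argument. One integration more gives the variant in which the output is measured along the evolving error, with an explicit constant. For a dead-zone at least as wide as the approximation error, one energy inequality bounds the ultimate residual. The triangle inequality then yields fill distance rates when the value function is in the range of the kernel integral operator. One constant in the original dead-zone theorem is incorrect, and another needs a restriction. We prove the amended statements and give counterexamples.
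\end{abstract}

\section{Introduction}

Optimal feedback laws for nonlinear systems are characterized by the Hamilton-Jacobi-Bellman equation \cite{lewis}. Policy iteration replaces this nonlinear equation by a sequence of linear ones, each of which determines the cost of a fixed controller. An online critic solves such a linear equation approximately, from data collected along a trajectory. The designer then needs to know how the choice of basis limits its accuracy.

Offline approximations are studied in \cite{beard,abu}, and an online gradient critic is analyzed in \cite{vl} under persistency of excitation (PE). Offline rates in a reproducing kernel Hilbert space (RKHS) appear in \cite{bouland}. Niu et al.\ \cite{niu} treat the online RKHS critic. To prove their main estimate, \cite[Thm.~2]{niu}, they recast the error equation as an input-output system and carry the proof of an observability estimate, \cite[Technical Lemma~2(b)]{vl}, over to operators. They also give a dead-zone theorem and rates in terms of the fill distance. We know of no later proof of their results.

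This paper shows that the main estimate is a direct consequence of the PE inequality, and that its second term can be deleted. The output bound in the statement of \cite[Thm.~2]{niu} differs from the one used in its proof, so Theorem~\ref{th:pe} covers both. Neither case requires the lemma from \cite{vl}, the inverse of a Gramian, or the adjoint and compactness results of \cite[Thm.~1]{niu}. Theorems~\ref{th:dz} and~\ref{th:power} complete the passage to fill distance rates. The dead-zone theorem, \cite[Thm.~3]{niu}, cannot be proved exactly as printed, and Remark~3 lists the changes.

The tools are classical. The closest earlier argument is that of Narendra and Annaswamy \cite[Thm.~2.16]{na}, reproduced in \cite{jenkins}, which compares the frozen and evolving errors of an unperturbed gradient law. We borrow that comparison for the second half of Theorem~\ref{th:pe}. The dead-zone proof follows the Lyapunov method of robust adaptive control \cite{peterson,ioannou}; see \cite{boffi} for kernel-based designs. Theorem~\ref{th:power} is a form of Schaback's improved error bound \cite{schaback99}, and integrating the power function is a familiar device in kernel quadrature \cite{kanagawa,santin}.

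\section{Problem Statement}

Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t))+g(x(t))u(t)
\end{equation}
and a stabilizing feedback $\mu$, where $f$, $g$, and $\mu$ are continuous. Let $\Omega\subset\RR^n$ be the closure of a bounded open set. Write $\psi\triangleq f+g\mu$, and let $r\triangleq Q+\mu^{\rm T}R\mu$ be the running cost, with $Q\ge0$ and $R\succ0$. When the value function $v$ of $\mu$ is $C^1$, it satisfies
\[
Av=-r,\qquad (Aw)(\xi)\triangleq\psi(\xi)^{\rm T}\nabla w(\xi).
\]

The critic collects data along a uniformly continuous curve $x:[0,\infty)\to\Omega$. Every solution of \eqref{eq:sys} that stays in $\Omega$ under $u=\mu(x)$ is such a curve, with or without a bounded probing signal added to the input. For an estimate $\hat v_N(t)$ of $v$, the residual
\begin{align*}
\tilde y_N(t)&\triangleq\big(A(v-\hat v_N(t))\big)(x(t))\\
&=-r(x(t))-(A\hat v_N(t))(x(t))
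\end{align*}
can be computed online. It is the difference between the exact and approximate Hamiltonians at $x(t)$. The goal is to bound this residual and the estimation error in terms of the basis.

\section{Notation and Preliminaries}

\subsection{Native Spaces}

Let $\knl\in C^2(\Omega\times\Omega)$ be a Mercer kernel. Its native space $H$ has inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $w(\xi)=(\knl_\xi,w)$ for $w\in H$, where $\knl_\xi\triangleq\knl(\xi,\cdot)$. We assume that $v\in H$. Centers $\Xi_N=\{\xi_1,\dots,\xi_N\}\subset\Omega$ determine the subspace $H_N\triangleq\operatorname{span}\{\knl_{\xi_i}\}$, assumed nonzero, and the orthogonal projection $\Pi_N$ onto it.

\subsection{The Operator $A$}

We use the derivative reproducing property \cite[Thm.~1]{zhou}. For a $C^2$ kernel, it states that every $w\in H$ is $C^1$, that $\partial_{\xi^j}\knl(\xi,\cdot)\in H$, and that $\partial_jw(\xi)=(\partial_{\xi^j}\knl(\xi,\cdot),w)$. Therefore,
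\[
(Aw)(\xi)=(\ell_\xi,w),\qquad
\ell_\xi\triangleq\psi(\xi)^{\rm T}\nabla_\xi\knl(\xi,\cdot).
\]
The function $(\ell_\xi,\ell_\zeta)=\psi(\xi)^{\rm T}\nabla_\xi\nabla_\zeta^{\rm T}\knl(\xi,\zeta)\psi(\zeta)$ is jointly continuous, and $\Omega$ is compact. Hence $\xi\mapsto\ell_\xi\in H$ is uniformly continuous, and $\ell_{\max}\triangleq\max_\Omega\|\ell_\xi\|$ is finite.

\subsection{The Learning Law and Its Error Equation}

Fix $a>0$ and set $\sigma(t)\triangleq\Pi_N\ell_{x(t)}$. The critic is any locally absolutely continuous $\hat v_N:[0,\infty)\to H_N$ that satisfies
\begin{equation}\label{eq:law}
\dot{\hat v}_N(t)=a\chi(t)\tilde y_N(t)\sigma(t)
\end{equation}
almost everywhere, where $\chi(t)\in[0,1]$ is a measurable switch. For $\chi\equiv1$ this is the gradient law of \cite{niu}, where multiplication by $\sigma(t)$ is written $\Pi_NA^*E^*_{x(t)}$. Define
\begin{align*}
\tilde v_N&\triangleq v-\hat v_N,&
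\epsilon_N(t)&\triangleq(\ell_{x(t)},(I-\Pi_N)v),\\
\bar v_N&\triangleq\Pi_Nv-\hat v_N,&
z(t)&\triangleq(\sigma(t),\bar v_N(t)),
\end{align*}
and $\einf\triangleq\sup_{t\ge0}|\epsilon_N(t)|$. Then
\begin{equation}\label{eq:err}
\tilde y_N=z+\epsilon_N,\qquad
\dot{\bar v}_N=-a\chi\tilde y_N\sigma .
\end{equation}
Since $\tilde v_N-\bar v_N$ is constant and orthogonal to $H_N$,
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\|\tilde v_N\|^2
=\frac{\mathrm d}{\mathrm dt}\|\bar v_N\|^2
=-2a\chi\tilde y_Nz .
\end{equation}

\subsection{Online Performance Bounds}

Let $\|\cdot\|_t$ denote the norm of $L^2(t,t+\Delta)$. The PE condition of \cite{niu} says that there are positive constants $\Delta=\Delta(N)$, $\gamma_1=\gamma_1(N)$, and $\gamma_2$ such that
\begin{equation}\label{eq:pe}
\sqrt{\gamma_1}\,\|w\|\le\|(\sigma(\cdot),w)\|_t\le\sqrt{\gamma_2}\,\|w\|
\end{equation}
for all $w\in H_N$ and $t\ge0$. With suprema taken over $\tau\in[t,t+\Delta]$, put
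\begin{gather*}
\Ybar\triangleq\sup|(\sigma(\tau),\bar v_N(t))|,\qquad
\calZ\triangleq\sup|z(\tau)|,\\
\emax\triangleq\sup|\epsilon_N(\tau)|.
\end{gather*}
The conclusion of \cite[Thm.~2]{niu} is
\begin{equation}\label{eq:target}
\|\bar v_N(t)\|\le\frac{\sqrt{\gamma_2\Delta}}{\gamma_1}
\big(\Ybar+\delta\gamma_2a(\Ybar+\emax)\big),
\end{equation}
where $\delta$ is an unspecified constant, described there as being of order one. The statement in \cite{niu} uses $\Ybar$, in which the error is frozen at time $t$. The proof there works with the evolving output $z$, and hence with $\calZ$.

\begin{theorem}\label{th:pe}
Suppose that $\chi\equiv1$ and that \eqref{eq:pe} holds, and let
\[
\delta_N\triangleq\sup_{t\ge0}
\Big(\frac1{\gamma_2}\int_t^{t+\Delta}\|\sigma(\tau)\|^2\dd\tau\Big)^{1/2}.
\]
Then, for every $t\ge0$,
\begin{align}
\|\bar v_N(t)\|&\le\sqrt{\Delta/\gamma_1}\;\Ybar,\label{eq:frozen}\\
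\|\bar v_N(t)\|&\le\sqrt{\Delta/\gamma_1}\,
\big(\calZ+\delta_N\gamma_2a(\calZ+\emax)\big).\label{eq:running}
\end{align}
In particular, \eqref{eq:target} holds for every $\delta\ge0$. It also holds with $\calZ$ in place of $\Ybar$ for every $\delta\ge\delta_N$.
\end{theorem}

\begin{proof}
Choose $w=\bar v_N(t)$ in \eqref{eq:pe}. This gives
\begin{equation}\label{eq:test}
\sqrt{\gamma_1}\,\|\bar v_N(t)\|
\le\|(\sigma(\cdot),\bar v_N(t))\|_t\le\sqrt\Delta\,\Ybar,
\end{equation}
which is \eqref{eq:frozen}. For $\tau\in[t,t+\Delta]$, integration of \eqref{eq:err} yields
\[
(\sigma(\tau),\bar v_N(t))
=z(\tau)+a\int_t^\tau\tilde y_N(s)\,(\sigma(s),\sigma(\tau))\dd s .
\]
By the Cauchy-Schwarz inequality and \eqref{eq:pe} with $w=\sigma(\tau)$, the integral has modulus at most $\sqrt{\gamma_2}\,\|\sigma(\tau)\|\,\|\tilde y_N\|_t$. Taking $L^2$ norms in $\tau$ and using the first inequality in \eqref{eq:test}, we obtain
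\begin{equation}\label{eq:window}
\sqrt{\gamma_1}\,\|\bar v_N(t)\|
\le\|z\|_t+\delta_N\gamma_2a\,\|\tilde y_N\|_t .
\end{equation}
On the window, $|z|\le\calZ$ and $|\tilde y_N|\le\calZ+\emax$, so \eqref{eq:running} follows. Finally, $\gamma_1\le\gamma_2$ gives $\sqrt{\Delta/\gamma_1}\le\sqrt{\gamma_2\Delta}/\gamma_1$.
\end{proof}

This completes the proof of the main theorem of \cite{niu}. The next two remarks are supplements to it.

\smallskip
\noindent\underline{Remark 1}:
The constant $\delta_N$ does not depend on $a$, $v$, or the initial estimate. Summing the square of \eqref{eq:pe} over an orthonormal basis of $H_N$, or using $\|\sigma\|\le\ell_{\max}$, shows that
\[
\delta_N\le\min\big\{\sqrt N,\ \ell_{\max}\sqrt{\Delta/\gamma_2}\big\}.
\]
The last step of the proof in \cite{niu} absorbs a factor of the second kind into $\delta$.

Suppose, as in \cite{niu}, that \eqref{eq:pe} holds for all $N$ with the same $\gamma_2$. If the centers are nested, or if their fill distance tends to zero, then $\sup_N\delta_N<\infty$. Indeed, let $w$ be a unit vector in $H_1$. It is a multiple of a kernel section, so $\Pi_Nw\to w$ in both cases. Thus $(\ell_{x(\cdot)},\Pi_Nw)\to(\ell_{x(\cdot)},w)$ uniformly. For large $N$, the square of the former function therefore has integral at least $\gamma_1(1)/2$ over every interval of length $\Delta(1)$. The upper bound in \eqref{eq:pe} gives $\lfloor\Delta(N)/\Delta(1)\rfloor\le2\gamma_2/\gamma_1(1)$, so $\Delta(N)$ and $\delta_N$ are bounded. Section~\ref{sec:delta} shows that no universal constant can replace $\delta_N$.

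\smallskip
\noindent\underline{Remark 2}:
Both $\Ybar$ and $\calZ$ depend on the error being estimated, but \eqref{eq:window} also gives an ultimate bound free of them. Put $\kappa\triangleq a\gamma_1/(1+(\delta_N\gamma_2a)^2)$. By \eqref{eq:pe}, $\delta_N^2\gamma_2\ge\gamma_1$, so $\delta_N\gamma_2\ge\gamma_1$ and $0<\kappa\le1/2$. The Cauchy-Schwarz inequality turns \eqref{eq:window} into $\kappa\|\bar v_N(t)\|^2\le a(\|z\|_t^2+\|\tilde y_N\|_t^2)$. Since $2\tilde y_Nz=z^2+\tilde y_N^2-\epsilon_N^2$, integration of \eqref{eq:energy} gives
\[
\|\bar v_N(t+\Delta)\|^2\le(1-\kappa)\|\bar v_N(t)\|^2+a\Delta\einf^2 .
\]
Hence $\limsup_{t\to\infty}\|\bar v_N(t)\|\le\sqrt{a\Delta/\kappa}\;\einf$. With $\delta_N^2\le N$, this recovers the classical decay rate recalled in \cite[Eq.~(1.3)]{chitour}.

\smallskip
We now drop the PE condition and use a dead-zone. The switch may take any value when $\einf\le|\tilde y_N|\le\bar\epsilon$, so solutions that slide along the edge of the dead-zone are included.

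\begin{theorem}\label{th:dz}
Let $\bar\epsilon>0$ and $\bar\epsilon\ge\einf$. Suppose that $\chi=1$ whenever $|\tilde y_N|>\bar\epsilon$, and that $\chi=0$ whenever $|\tilde y_N|<\einf$.
\begin{enumerate}
\item For each $\eta>0$, we have $|\tilde y_N(t)|\le(1+\eta)\bar\epsilon$ for all large $t$. If $x(t)\to0$ and $\psi(0)=0$, then $\tilde y_N(t)\to0$.
\item Let $\bar\epsilon=M\einf$, let $t_0\ge0$, and let $T_O$ be the measure of $\{t\ge t_0:|\tilde y_N(t)|>\bar\epsilon\}$. If $M>1$, then $T_O<\infty$ and, for all large $t$,
\[
\|\tilde v_N(t)\|^2\le\|\tilde v_N(t_0)\|^2-2aT_OM(M-1)\einf^2 .
\]
For $M=1$, this holds with the last term read as zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d\triangleq\max\{|\tilde y_N|-\bar\epsilon,0\}$, and let $T_O(t)$ be the measure of $\{d>0\}\cap[t_0,t]$. By \eqref{eq:err} and the rule for $\chi$,
\[
\chi\tilde y_Nz\ge\chi|\tilde y_N|(|\tilde y_N|-\einf)\ge0 .
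\]
Where $d>0$, the middle term is at least $\bar\epsilon(d+\bar\epsilon-\einf)$. Thus \eqref{eq:energy} gives
\begin{multline}\label{eq:budget}
\|\tilde v_N(t)\|^2
+2a\bar\epsilon\Big(\int_{t_0}^td(s)\dd s+(\bar\epsilon-\einf)T_O(t)\Big)\\
\le\|\tilde v_N(t_0)\|^2 .
\end{multline}

Consequently $\tilde v_N$ and $\tilde y_N=(\ell_{x(\cdot)},\tilde v_N)$ are bounded, and $\tilde v_N$ is Lipschitz by \eqref{eq:law}. It follows that $\tilde y_N$ and $d$ are uniformly continuous. If $d$ did not tend to zero, it would exceed a fixed positive number on infinitely many disjoint intervals of a fixed length, contrary to \eqref{eq:budget}. (This is Barbalat's argument.) If $x(t)\to0$ and $\psi(0)=0$, then $\ell_{x(t)}\to\ell_0=0$, so $\tilde y_N(t)\to0$. This proves part 1.

If $M=1$ or $T_O=0$, part 2 is contained in \eqref{eq:budget}. Otherwise \eqref{eq:budget} shows that $T_O$ is finite. The integral of $d$ then has a positive limit, so it eventually exceeds $(\bar\epsilon-\einf)(T_O-T_O(t))$. Substitution in \eqref{eq:budget} proves part 2.
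\end{proof}

\noindent\underline{Remark 3}:
In \cite[Thm.~3]{niu}, the residual bound is $(1+\eta)\bar\epsilon/a$. Part 1 implies that bound for every $a$ when the state converges to the equilibrium, as it does in the stabilized loop without probing. It also implies that bound for every admissible curve when $a\le1$. For $a>1$ with probing, the bound can fail. The decrease in part 2 is printed in \cite{niu} with $M(M+1)$, which is false even without probing. Both counterexamples are in Section~\ref{sec:dzex}.

\section{Error Bounds in Terms of the Fill Distance}

The power function and the fill distance of the centers are
\[
\calP_N(\xi)\triangleq\|(I-\Pi_N)\knl_\xi\|,\qquad
h\triangleq\sup_{\xi\in\Omega}\min_i|\xi-\xi_i| .
\]
Equivalently, $\calP_N(\xi)^2=\knl(\xi,\xi)-\knl_N(\xi,\xi)$, where $\knl_N$ is the kernel of $H_N$. Viewing $\calP_N$ as a distance removes the need for the duality argument in \cite[Thm.~4]{niu}.

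\begin{theorem}\label{th:power}
Suppose that $v=\int_\Omega\knl(\cdot,\xi)\rho(\xi)\dd\xi$ with $\rho\in L^2(\Omega)$. Then
\begin{align*}
\|(I-\Pi_N)v\|&\le\int_\Omega\calP_N(\xi)|\rho(\xi)|\dd\xi\\
&\le|\Omega|^{1/2}\|\rho\|_{L^2(\Omega)}\sup_\Omega\calP_N .
\end{align*}
\end{theorem}

\begin{proof}
Since $\xi\mapsto\knl_\xi$ is continuous on $\Omega$, the integral defining $v$ converges in $H$. Hence $(I-\Pi_N)v=\int_\Omega\rho(\xi)(I-\Pi_N)\knl_\xi\dd\xi$. Apply the triangle inequality and then the Cauchy-Schwarz inequality.
\end{proof}

\begin{corollary}\label{cor:rate}
Assume the hypotheses of Theorems~\ref{th:dz} and~\ref{th:power}, with $\bar\epsilon\le M\einf$ and $\|\rho\|_{L^2(\Omega)}\le R_0$. Then, for all large $t$,
\[
|\tilde y_N(t)|\le2M\ell_{\max}|\Omega|^{1/2}R_0\sup_\Omega\calP_N .
\]
\end{corollary}

\begin{proof}
Take $\eta=1$ in Theorem~\ref{th:dz}, note that $\einf\le\ell_{\max}\|(I-\Pi_N)v\|$, and apply Theorem~\ref{th:power}.
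\end{proof}

As in \cite{niu}, specific rates now follow from the standard estimates of the power function \cite{schaback95}, \cite[Ch.~11]{wendland}. If $\Omega$ has a Lipschitz boundary and satisfies an interior cone condition, then, as $h\to0$, the quantity $\sup_\Omega\calP_N$ is
\begin{itemize}
\item $O(h^{k-n/2})$ for the Sobolev-Mat\'ern kernel of Sobolev order $k>n/2+1$;
\item $O(h^{k+1/2})$ for the Wendland kernel $\eta_{n,k}$ with $k\ge1$;
\item $O(e^{-\alpha|\log h|/h})$, for some $\alpha>0$, for the Gaussian kernel when $\Omega$ is a cube.
\end{itemize}
For fixed $M$ and $R_0$, Corollary~\ref{cor:rate} gives the same rates for the ultimate error in the Hamiltonian. This is \cite[Lemma~1]{niu}, with the Gaussian rate as listed in Table~I of that paper.

\section{Examples}

The examples below concern the constants only. None of the preceding proofs depends on them.

\subsection{The Dead-Zone Constants}\label{sec:dzex}

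Take $\dot x=-x+u$ on $\Omega=[-1,1]$, with $\mu=0$ and $Q(\xi)=2\xi^2$, so that $v(\xi)=\xi^2$. Let $\knl(\xi,\zeta)=1+\xi^2\zeta^2$, with one center at $1$. The functions $1$ and $\xi^2$ are orthonormal, and $\Pi_Nv=(1+\xi^2)/2$. Writing $\hat v_N=(1-c/2)(1+\xi^2)$, we find
\[
\tilde y_N=-cx^2,\qquad \epsilon_N=-x^2,\qquad \dot c=-2a\chi cx^4 .
\]
Let $\bar\epsilon=M\ge1$, with $\chi=1$ when $|\tilde y_N|\ge M$ and $\chi=0$ otherwise.

First let $x(t)=e^{-t}$, so that $\einf=1$, and let $c(0)=c_0>M$. Then $|\tilde y_N|$ decreases strictly and reaches $M$ at a time $T_O>0$, after which learning stops. On $[0,T_O]$ we have $M\le c\le c_0$. By \eqref{eq:energy}, the total decrease of $\|\tilde v_N\|^2$ is
\[
2a\int_0^{T_O}c(c-1)x^4\dd t<2aT_O\,c_0(c_0-1).
\]
Since $c_0$ can be arbitrarily close to $M$, the factor $M(M-1)$ in Theorem~\ref{th:dz} cannot be replaced by any larger number.

Next, hold the state at $x\equiv1$ with the probing input $u\equiv1$. Take $M=1$, $a>1$, and $1/a<c_0<1$. Learning never starts, and $|\tilde y_N|\equiv c_0>(1+\eta)\bar\epsilon/a$ for small $\eta$.

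\subsection{The Constant $\delta$}\label{sec:delta}

We show that, with $\calZ$ in place of $\Ybar$, no single $\delta$ makes \eqref{eq:target} valid for all problems and all $t\ge0$. The obstruction is the logarithmic growth of triangular truncation, known in the analysis of relaxation methods \cite{oswald}.

Take $\dot x=-x+u$ and $\mu=0$ on the closed unit disc of $\CC\cong\RR^2$. The probing input $(1+i)e^{it}$ produces $x(t)=e^{it}$. Fix an integer $q\ge1$ and a smooth nondecreasing function $\varphi$ that vanishes on $[0,1/2]$ and has $\varphi'(1)=2$. Then $v(se^{i\theta})=\varphi(s)(1-\cos q\theta)$ is the value function for the cost $Q=s\,\partial_sv\ge0$.

Let $H$ have the orthonormal basis formed by $v$ and the polynomials $-\mathrm{Re}\,\xi^k/k$ and $-\mathrm{Im}\,\xi^k/k$, $1\le k\le q$. Choose $N=2q$ centers in $|\xi|<1/2$ that are unisolvent for these polynomials. Since $v$ vanishes at the centers, $H_N$ is the span of the polynomials. Identifying it with $\CC^q\cong\RR^{2q}$, we have
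\[
\sigma(t)=(e^{ikt})_{k=1}^q,\qquad \epsilon_N(t)=2\cos qt-2,
\]
and \eqref{eq:pe} holds with $\Delta=2\pi$ and $\gamma_1=\gamma_2=\pi$.

Put $b\triangleq\sum_{1\le j\le2q,\,j\ne q}1/j$, and define $p(t)\in\CC^q$ by
\[
p_k=-\frac{2ie^{ikt}}k+\frac{ie^{i(k+q)t}}{k+q}+
\begin{cases}
\dfrac{ie^{i(k-q)t}}{k-q},&k<q,\\[6pt]
ib-t,&k=q.
\end{cases}
\]
Then $\dot p=-\epsilon_N\sigma$ and $\|p(0)\|\ge b-2$. The choice of $b$ cancels the multiples of $\sin qt$ in
\[
(\sigma,p)=\mathrm{Re}\sum_ke^{-ikt}p_k=-t\cos qt .
\]
Start the critic at $\bar v_N(0)=ap(0)$, with $\chi\equiv1$. By \eqref{eq:err}, $w=\bar v_N/a$ solves $\dot w=-\epsilon_N\sigma-a(\sigma,w)\sigma$, so $w\to p$ uniformly on $[0,2\pi]$ as $a\to0$. Divide the proposed bound at $t=0$ by $a$ and pass to the limit. This gives
\[
b-2\le\sqrt2\,(2\pi+4\pi\delta).
\]
Since $b\ge\log(2q)-1$, no fixed $\delta$ works for all $q$.

\section{Conclusions}

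The main bound of \cite{niu} follows from the PE inequality tested on the current error, and its version for the evolving output needs one further integration. The dead-zone theorem, with its constants amended, follows from the single inequality \eqref{eq:budget}. For value functions in the range of the kernel integral operator, the triangle inequality and the standard power function estimates then give the fill distance rates for the residual along the trajectory.

\end{document}
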